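# Bounded VC-Dimension Lowers the W-Hierarchy by One Level

Claude

*Autonomous unpublished manuscript*

## Abstract

The class W[t] is defined by weighted satisfiability of formulas with $t$ layers of large gates above one layer of gates of constant fan-in. We show, for every $t\ge1$, that the class does not change if the gates of the last layer have arbitrary fan-in, as long as they form a set system of constant VC-dimension. If the VC-dimension may grow with the parameter, one obtains W[t+1].

We use this to classify all hereditary graph classes at all levels of the hierarchy. Consider model checking, on vertex-colored graphs from such a class, for $\Sigma_{t+1}$-sentences in which every quantifier block after the first has length at most a sufficiently large constant. This problem is fixed-parameter tractable, W[t]-complete or W[t+1]-complete. The first case holds for monadically dependent classes, by a theorem of Dreier, Mählmann and Toruńczyk (2026). The last holds for classes of unbounded VC-dimension, and the middle one for all other classes.

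We also place Subset-Sum and weighted Boolean uniform CSP, parameterized by solution size, in W[1] when the weights have polylogarithmically many bits.

The main proof turns the innermost quantifier into a sum of precomputed counts. It then certifies the value of this sum with $O_k(\sqrt{\log n})$ bits.

## 1 Introduction

A propositional formula is *$t$-normalized* if it is a conjunction of disjunctions of conjunctions, and so on, of literals, with $t$ layers of gates of unbounded fan-in. We call the gates of the last layer *bottom gates*, and identify each with its set of literals. *Weighted satisfiability* asks for a satisfying assignment with exactly $k$ true variables, where $k$ is the parameter.

For $(t+1)$-normalized formulas, $t\ge1$, this problem is W[t+1]-complete. It is W[t]-complete if the bottom gates have at most $d$ literals, for any fixed $d\ge2$ [FG06]. Thus two consecutive levels of the W-hierarchy differ only in the bottom layer. We ask which property of that layer accounts for the difference.

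A set system *shatters* a set $X$ if every subset of $X$ is the intersection of $X$ with a member of the system. Its *VC-dimension* is the largest size of a shattered set.

> **p-VC-WSat$(t,d)$**
> *Instance:* A $t$-normalized formula whose bottom gates form a set system of VC-dimension at most $d$, and $k\ge0$.
> *Parameter:* $k$.
> *Problem:* Decide whether some satisfying assignment has exactly $k$ true variables.

**Theorem 1.** *Let $t\ge1$.*

*(a) For every fixed $d\ge2$, p-VC-WSat$(t+1,d)$ is W[t]-complete.*

*(b) Weighted satisfiability of $(t+1)$-normalized formulas remains W[t+1]-hard when the bottom gates have VC-dimension $O(k^2\log k)$.*

The hierarchy also has a description in first-order logic, and there we obtain a classification. A sentence is in $\Sigma_{t,u}$ if it has the form
$$\exists\bar x_1\,\forall\bar x_2\cdots Q\bar x_t\;\psi,$$
where $\psi$ is quantifier-free and each of $\bar x_2,\dots,\bar x_t$ has at most $u$ variables. The first block may be arbitrarily long.

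A *colored graph* is a graph with any number of unary relations. The VC-dimension of a graph is that of its closed neighborhoods. A class of graphs is *hereditary* if it is closed under induced subgraphs. It is *monadically independent* if one first-order formula can define all graphs inside colorings of its members, and *monadically dependent* otherwise.

> **p-MC$(\mathcal C,\Sigma_{t,u})$**
> *Instance:* A colored graph $G$ whose underlying graph is in $\mathcal C$, and a sentence $\varphi\in\Sigma_{t,u}$.
> *Parameter:* $|\varphi|$.
> *Problem:* Decide whether $G\models\varphi$.

Membership of the graph in $\mathcal C$ is a promise, which reductions from this problem need not check.

**Theorem 2.** *Let $\mathcal C$ be a hereditary class of graphs.*

1. *If $\mathcal C$ is monadically dependent, then p-MC$(\mathcal C,\Sigma_{t+1,u})$ is fixed-parameter tractable for all $t,u\ge1$.*
2. *If $\mathcal C$ is monadically independent and has bounded VC-dimension, then the problem is in W[t] for all $t,u\ge1$. There is a constant $u_{\mathcal C}$ such that it is W[t]-complete for all $t\ge1$ and $u\ge u_{\mathcal C}$.*
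3. *If $\mathcal C$ has unbounded VC-dimension, then the problem is W[t+1]-complete for all $t,u\ge1$.*

Case 1 is due to Dreier, Mählmann and Toruńczyk [DMT26]; we do not claim that its dependence on the parameter is computable. The same authors had shown that full first-order model checking is AW[∗]-hard on every other hereditary class [DMT24]. Case 3 follows easily from known results.

The substance of Theorem 2 is Case 2. It shows that the intractable classes are of two kinds, which lie one level apart throughout the hierarchy. Interval graphs, permutation graphs, line graphs and 2-degenerate graphs fall under Case 2. Chordal graphs and triangle-free graphs fall under Case 3.

Our starting point is the theorem of Majdoddin [Maj18] that uniform CSP parameterized by solution size is in W[1], although its natural circuits have weft 3. Extending Cesati's treatment of Perfect Code [Ces02], he uses Möbius inversion to replace the conjunction over all constraints by short sums of precomputed numbers. De Berg, Kisfaludi-Bak and Woeginger [BKW17] use precomputed counts to place Dominating Set on semi-algebraic intersection graphs in W[1].

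We obtain such sums from bounded VC-dimension alone, through the polynomial proof of the Sauer–Shelah lemma [Gur97, Smo97]. For $t=1$ this step already suffices. That case includes Hitting Set in bounded VC-dimension, whose W[2]-hardness was raised as a question by Bringmann et al. [BKMN16].

The higher levels need a second idea. The arguments just cited end by adding $f(k)$ numbers of $O(\log n)$ bits, which a W[1]-machine can do. For $t\ge2$ the numbers depend on the inner quantifiers, and an inner block has only $O(\log n)$ bits at its disposal. Quantifying over the summands would therefore give containment in A[t] only. We instead certify the sum with $O_k(\sqrt{\log n})$ bits. The device goes back to Behrend's construction [Beh46]. It was used for multiparty communication by Chandra, Furst and Lipton [CFL83], and for $k$-SUM by Abboud, Lewi and Williams [ALW14].

As an application at the third level, consider deciding whether a given set $X$ of $k$ vertices extends to a minimal hitting set of a hypergraph. This problem is W[3]-complete [BFL+22]. The answer is yes exactly when there are edges $E_x$, $x\in X$, with $E_x\cap X=\{x\}$, such that every edge has a vertex that lies in $X$ or outside all $E_x$. This is a $\Sigma_{3,1}$-property of the colored incidence graph. Hence the problem is in W[2] on hypergraphs of bounded VC-dimension. Our containment result (Theorem 10) also allows the last quantifier to be an arbitrary counting condition.

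The same treatment of sums applies to weighted problems. Let $c\ge1$ be an integer and let $f$ be computable.

> **p-Subset-Sum$(f,c)$**
> *Instance:* $k\ge0$, and $n$ weights and a target, all in $[0,2^{f(k)\log^c n}]$.
> *Parameter:* $k$.
> *Problem:* Decide whether some $k$ of the weights add up to the target.

In p-WCSP$(f,c)$ the weights belong to the variables of a Boolean CSP instance whose relations are given as lists of tuples, and $n$ is the size of that instance. Setting exactly the $k$ chosen variables to 1 must also satisfy the instance.

**Theorem 3.** *For every fixed $c$ and every computable $f$, the problems p-Subset-Sum$(f,c)$ and p-WCSP$(f,c)$ are in W[1].*

The case $c=1$ is proved in [ALW14, Maj18], and the squaring argument of [ALW14] extends to $c=2$. We iterate that argument, much as Rankin [Ran61] iterated Behrend's. For arbitrary weights, Lohrey [Loh26] has placed Subset-Sum in W[2]. We do not settle whether that problem is in W[1].

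**Notation.** We write $[a,b]=\{a,\dots,b\}$ and $[n]=[1,n]$. Logarithms are to base 2. The restriction of a tuple $\bar a$ to the positions in $S$ is $\bar a_S$. The letters $g$ and $h$ denote computable functions. All reductions are deterministic many-one fpt-reductions.

## 2 Characterizations of W[t]

**Theorem 4** ([DFR98], [FG06, Chapter 7]).

*(a) Fix $t,u\ge1$. Deciding whether a relational structure satisfies a $\Sigma_{t,u}$-sentence, parameterized by the length of the sentence, is in W[t]. The vocabulary is part of the input.*

*(b) For $t\ge2$, weighted satisfiability is W[t]-hard for $t$-normalized formulas in which all literals are positive if $t$ is even, and all are negative if $t$ is odd.*

Restricting the quantifiers of a prenex sentence to unary relations changes only its quantifier-free part. We use this without further mention.

In Section 7 we use nondeterministic random access machines.

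**Theorem 5** ([CFG05]). *A problem is in W[1] if and only if it is decided by a nondeterministic RAM with the following properties. Its running time, its number of registers and the contents of its registers are at most $g(k)n^{O(1)}$, and it guesses numbers only during its last $g(k)$ steps.*

## 3 Set Systems and Polynomials

The *traces* of a set system on $X$ are the intersections of its members with $X$. By the Sauer–Shelah lemma, a system of VC-dimension at most $d$ has at most $(|X|+1)^d$ traces on $X$. Its dual system has VC-dimension less than $2^{d+1}$ [Ass83].

The next lemma is the integer form of the argument in [Gur97, Smo97].

**Lemma 6.** *Let $Y\subseteq\{0,1\}^m$. Suppose that for every $I\subseteq[m]$ of size $D+1$, some vector of $\{0,1\}^I$ is not the restriction of a member of $Y$. Then every function $f:Y\to\mathbb Z$ agrees on $Y$ with a multilinear polynomial of degree at most $D$ with integer coefficients. The polynomial is computable from $Y$ and $f$.*

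*Proof.* Extend $f$ by zero to $\{0,1\}^m$. Möbius inversion on the subsets of $[m]$ gives
$$f(p)=\sum_{J\subseteq[m]}\lambda_J\prod_{j\in J}p_j,\qquad \lambda_J=\sum_{K\subseteq J}(-1)^{|J\setminus K|}f(\mathbf 1_K).$$
Take a largest $J$ with $\lambda_J\ne0$, and suppose that $|J|>D$. Choose $I\subseteq J$ of size $D+1$. Let $K\subseteq I$ be the support of a vector that is missing on $I$. The polynomial
$$\prod_{j\in K\cup(J\setminus I)}p_j\;\prod_{j\in I\setminus K}(p_j-1)$$
vanishes on $Y$. It is the monomial of $J$ plus an integer combination of monomials of proper subsets of $J$. Subtract $\lambda_J$ times this polynomial, and repeat until the degree is at most $D$. ∎

## 4 Sums of Tables

Let $A$ be a finite set. A *table sum* over $A$ with $k$ variables, *arity* $r\ge1$ and *length* $L\ge1$ is a function
$$F(\bar a)=\sum_{S\subseteq[k],\ |S|\le r}T_S(\bar a_S),\qquad \bar a\in A^k.$$
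Here the tables $T_S:A^S\to\mathbb Z$ are given explicitly and satisfy $|T_S|<2^L$. There are at most $2^k$ tables, and $T_\varnothing$ is a constant. Any sum of integer functions of at most $r$ variables each takes this form after collecting terms.

We turn the equation $F(\bar a)=0$ into an equation between vectors with small entries. Let $\ell\ge1$ and $B=2^{\lceil L/\ell\rceil}$. For $|x|<2^L$, let $v(x)\in\mathbb Z^\ell$ be the vector of base-$B$ digits of $|x|$, multiplied by the sign of $x$. Thus $x=\sum_{j=0}^{\ell-1}v(x)_jB^j$.

For a vector of *carries* $\gamma=(\gamma_1,\dots,\gamma_{\ell-1})\in\mathbb Z^{\ell-1}$, put $\gamma_0=\gamma_\ell=0$ and
$$e(\gamma)_j=\gamma_j-B\gamma_{j+1},\qquad j\in[0,\ell-1].$$

**Lemma 7.** *$F(\bar a)=0$ if and only if some $\gamma\in\mathbb Z^{\ell-1}$ satisfies*
$$e(\gamma)+\sum_S v\big(T_S(\bar a_S)\big)=0.\tag{1}$$
*In that case there is such a $\gamma$ with $|\gamma_j|<2^k$ for all $j$.*

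*Proof.* Let $s=\sum_Sv(T_S(\bar a_S))$, so that $F(\bar a)=\sum_js_jB^j$. The sum $\sum_je(\gamma)_jB^j$ telescopes to zero. Hence (1) implies $F(\bar a)=0$.

Conversely, suppose that $F(\bar a)=0$, and set $\gamma_j=B^{-j}\sum_{i<j}s_iB^i$. These numbers are integers, and $\gamma_0=\gamma_\ell=0$. They satisfy $s_j+\gamma_j=B\gamma_{j+1}$, which is (1). Since $|s_i|\le2^k(B-1)$, we have $|\gamma_j|<2^k$. ∎

A vector is zero exactly when its squared norm is zero, and the squared norm of a sum involves only two summands at a time. This gives short certificates.

**Lemma 8.** *From a table sum $F$ as above one can construct a set $\Omega$ with $|\Omega|\le2^{h(k)\sqrt L}$, and relations $R_{S,S'}\subseteq A^{S\cup S'}\times\Omega$, one for each pair of tables, such that*
$$F(\bar a)=0\iff\exists w\in\Omega\ \bigwedge_{S,S'}R_{S,S'}(\bar a_{S\cup S'},w).$$
*For fixed $r$, the time needed is polynomial in $|A|$ and $2^{h(k)\sqrt L}$.*

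*Proof.* Take $\ell=\lceil\sqrt L\rceil$, so that $B\le2^\ell$. For $\gamma\in[-2^k,2^k]^{\ell-1}$ put
$$v_\varnothing=e(\gamma)+v(T_\varnothing),\qquad v_S=v\big(T_S(\bar a_S)\big)\quad(S\ne\varnothing).$$
All coordinates of these vectors have absolute value at most $2^{k+2}B$. So their inner products have absolute value at most $M=\ell\cdot4^{k+2+\ell}$.

Let $\Omega$ consist of all pairs $(\gamma,\mu)$, where $\gamma$ is as above and $\mu=(\mu_{S,S'})$ is a family of integers in $[-M,M]$ with sum zero. Then
$$\log|\Omega|\le(k+2)\ell+4^k\log(2M+1)\le h(k)\sqrt L$$
for a suitable $h$. Let $R_{S,S'}(\bar a_{S\cup S'},(\gamma,\mu))$ hold if $\langle v_S,v_{S'}\rangle=\mu_{S,S'}$.

For a given $\gamma$, some $\mu$ satisfies all these relations exactly when
$$\Big\|\sum_Sv_S\Big\|^2=\sum_{S,S'}\langle v_S,v_{S'}\rangle=0.$$
This is equivalent to (1), so Lemma 7 gives the claim. ∎

## 5 p-VC-WSat$(t+1,d)$ is in W[t]

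In this section $d$ and $u$ are fixed, and exponents in running times may depend on them. Let $G$ be a colored graph of VC-dimension at most $d$, with vertex set $V$ and $n=|V|\ge2$. Let $\psi(\bar x,\bar z)$ be quantifier-free, with $|\bar x|=k$ and $|\bar z|\le u$. For $\bar a\in V^k$, write $\#\psi(\bar a)$ for the number of tuples $\bar b$ with $G\models\psi(\bar a,\bar b)$.

We first show that $\#\psi$ is a table sum, up to a case distinction that inspects only a bounded number of entries of $\bar a$ at a time.

**Lemma 9.** *There is a constant $D=D(d,u)$ such that the following can be computed in time $g(|\psi|)n^{O(1)}$:*

- *a list of quantifier-free formulas $\pi(\bar x)$, called profiles, of total length at most $g(|\psi|)$, together with the relations on $V$ that they use, all of arity at most $D+1$;*
- *for each profile $\pi$, a table sum $F_\pi$ over $V$ of arity $D$ and length at most $g(|\psi|)\log n$.*

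*Every $\bar a\in V^k$ satisfies exactly one profile $\pi$, and for this profile $\#\psi(\bar a)=F_\pi(\bar a)$.*

*Proof.* Choose $D\ge1$ with
$$\big(D+1+(D+2)^d\big)^u<2^{D+1}.\tag{2}$$
Call an atom of $\psi$ *outer* if all its variables are from $\bar x$, *inner* if all are from $\bar z$, and *mixed* otherwise. A mixed atom states that some $x_i$ and some $z_j$ are adjacent, or that they are equal. Number the mixed atoms $1,\dots,m$, and let $p(\bar a,\bar b)\in\{0,1\}^m$ be their vector of truth values.

For $I\subseteq[m]$ of size $D+1$ and $\sigma\in\{0,1\}^I$, let $Q_{I,\sigma}(\bar a)$ state that $p(\bar a,\bar b)_I=\sigma$ for some $\bar b$. This depends on at most $D+1$ entries of $\bar a$. So it is a relation of arity at most $D+1$, computable in polynomial time.

We claim that for all $\bar a$ and $I$, some $Q_{I,\sigma}(\bar a)$ is false. Let $X$ be the set of entries of $\bar a$ that occur in the atoms of $I$. A vertex either belongs to $X$, or is distinct from all of $X$ and has one of at most $(D+2)^d$ neighborhoods in $X$. So the number of vectors $p(\bar a,\bar b)_I$ is at most the left side of (2). This proves the claim.

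A profile is a conjunction that fixes the truth value of every outer atom and every $Q_{I,\sigma}$, and makes some $Q_{I,\sigma}$ false for each $I$. By the claim, every $\bar a$ satisfies exactly one profile.

For a profile $\pi$, let $Y_\pi$ be the set of all $p\in\{0,1\}^m$ such that $\pi$ makes $Q_{I,p_I}$ true for every $I$ of size $D+1$. This set meets the hypothesis of Lemma 6. If $\bar a$ satisfies $\pi$, then $p(\bar a,\bar b)\in Y_\pi$ for all $\bar b$.

Let $\tau$ be an assignment of truth values to the inner atoms. Once $\pi$ and $\tau$ are fixed, the truth value of $\psi$ is a function of $p$. By Lemma 6, this function agrees on $Y_\pi$ with a polynomial
$$\sum_{|J|\le D}\lambda_{\pi,\tau,J}\prod_{j\in J}p_j.$$
Its integer coefficients are computable from $\psi$, $\pi$ and $\tau$, and do not depend on $G$.

Let $N_{\tau,J}(\bar a)$ be the number of tuples $\bar b$ that give the inner atoms the values $\tau$ and make all atoms in $J$ true. Summing the polynomial over $\bar b$ gives, for every $\bar a$ that satisfies $\pi$,
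$$\#\psi(\bar a)=\sum_\tau\sum_{|J|\le D}\lambda_{\pi,\tau,J}\,N_{\tau,J}(\bar a).$$
Each $N_{\tau,J}$ depends on at most $D$ entries of $\bar a$, is at most $n^u$, and can be tabulated in polynomial time. The right side is therefore the required table sum $F_\pi$. ∎

We now combine Lemmas 8 and 9.

**Theorem 10.** *Fix $t,u\ge1$ and $d\ge0$. The following problem is in W[t]. The input is a colored graph $G$ of VC-dimension at most $d$, a set $P\subseteq[0,n^u]$, and an expression*
$$\exists\bar x_1\,\forall\bar x_2\cdots Q\bar x_t\ \big[\#\psi(\bar x_1,\dots,\bar x_t)\in P\big],\tag{3}$$
*where $\psi(\bar x_1,\dots,\bar x_t,\bar z)$ is quantifier-free and each of $\bar x_2,\dots,\bar x_t,\bar z$ has at most $u$ variables. The question is whether (3) holds in $G$. The parameter is the length of (3), not counting $P$.*

*In particular, p-MC$(\mathcal C,\Sigma_{t+1,u})$ is in W[t] for every class $\mathcal C$ of bounded VC-dimension.*

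*Proof.* Let $\kappa$ be the parameter and let $\bar x=(\bar x_1,\dots,\bar x_t)$. Apply Lemma 9 to $\psi$.

Let $A$ be the disjoint union of $V$ and the set of numbers $[0,n^u]$. Introduce a variable $y$ for a number. Regard $F_\pi(\bar x)-y$ as a table sum over $A$, filling the undefined table entries with zeros. Its arity is $D$, and its length is at most a computable function of $\kappa$ times $\log n$.

Apply Lemma 8 to this sum. We obtain relations $R^\pi_{S,S'}$ of arity at most $2D+1$, and a set $\Omega_\pi$ with
$$|\Omega_\pi|\le2^{g(\kappa)\sqrt{\log n}}\le2^{g(\kappa)^2}\,n$$
for a suitable $g$.

Let $\mathcal B$ be the structure whose universe is the disjoint union of $A$ and all $\Omega_\pi$. It has unary relations for $V$, for $P$ and for $\overline P=[0,n^u]\setminus P$. It also has the relations used by the profiles, and all $R^\pi_{S,S'}$. Since the arities are bounded by a constant, $\mathcal B$ can be built in fpt time.

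Define the quantifier-free formula
$$\chi(\bar x,y,w)=\bigvee_\pi\Big(\pi(\bar x)\wedge\bigwedge_{S,S'}R^\pi_{S,S'}\big((\bar x,y)_{S\cup S'},w\big)\Big).$$
Its length is bounded by a computable function of $\kappa$. For every tuple $\bar a$ of vertices and every $N\in[0,n^u]$,
$$\#\psi(\bar a)=N\iff\mathcal B\models\exists w\,\chi(\bar a,N,w).$$
Hence the condition $\#\psi(\bar x)\in P$ is expressed in $\mathcal B$ by each of the two formulas
$$\exists y\,\exists w\,\big(P(y)\wedge\chi\big)\qquad\text{and}\qquad\forall y\,\forall w\,\neg\big(\overline P(y)\wedge\chi\big).$$

Substitute the first into (3) if $t$ is odd, and the second if $t$ is even. Restrict the variables $\bar x$ to $V$. The two new quantifiers join the block $\bar x_t$, so the result is a $\Sigma_{t,u+2}$-sentence. It holds in $\mathcal B$ exactly when (3) holds in $G$. Theorem 4(a) gives containment in W[t].

For the last statement, note that $\exists\bar z\,\psi$ means $\#\psi\in[1,n^u]$, and $\forall\bar z\,\psi$ means $\#(\neg\psi)\in\{0\}$. ∎

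*Proof of Theorem 1(a).* Sets of size at most two form a system of VC-dimension at most two. This gives W[t]-hardness.

For containment, we turn the formula into a colored graph whose vertices are the gates and the literals. Join each gate to its inputs, and each variable to its negation. Colors record the depth of each gate and the sign of each literal. For each bottom gate they also record its number of positive literals and its number of negative literals, whenever that number is at most $k$.

This graph is the union of a forest and the incidence graph of the bottom gates. By the two bounds at the start of Section 3, its closed neighborhoods have at most $(m+1)^{O_d(1)}$ traces on any $m$ vertices. So its VC-dimension is bounded in terms of $d$.

The sentence first chooses $k$ distinct variables $x_1,\dots,x_k$ and their negations $x'_1,\dots,x'_k$. It then descends from the root to a bottom gate with $t$ alternating quantifiers, starting with a universal one.

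A bottom disjunction is false exactly when it is adjacent to no $x_i$ and the number of adjacent $x'_i$ equals its number of negative literals. A bottom conjunction is true under the same condition with the signs exchanged. Both conditions are quantifier-free. So the sentence is in $\Sigma_{t+1,1}$, and Theorem 10 applies. ∎

## 6 Hardness

We begin with Theorem 1(b). It uses the following property of norm graphs.

**Theorem 11** ([KRS96, ARS99]). *Let $q$ be a prime, let $k\ge2$, and let $\operatorname{Nm}:\mathbb F_{q^k}\to\mathbb F_q$ be the norm. For distinct $a_0,\dots,a_k\in\mathbb F_{q^k}$, at most $k!$ elements $z\in\mathbb F_{q^k}$ satisfy $\operatorname{Nm}(z+a_0)=\dots=\operatorname{Nm}(z+a_k)$.*

*Proof of Theorem 1(b).* Take a $(t+1)$-normalized formula as in Theorem 4(b), and assume $k\ge2$. Let $n$ bound its number of variables and its number of bottom gates. Choose a prime $q$ with $n\le q^k\le4^kn$. Name the variables by distinct elements of $\mathbb F_{q^k}$, and do the same for the bottom gates.

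The new formula has a variable $X_{i,a}$ for every $i\in[k]$ and every old variable $a$. Replace each bottom gate $z$ by $q^k$ gates $z_{\bar c}$, $\bar c\in\mathbb F_q^k$, with the same parent. The gate $z_{\bar c}$ has the same connective and the same sign of literals as $z$. Its variables are
$$\{X_{i,a}: a\text{ occurs in }z\ \text{ or }\ \operatorname{Nm}(z+a)\ne c_i\}.$$
Add to the top conjunction the clauses $\neg X_{i,a}\vee\neg X_{j,b}$ for all $(i,a)\ne(j,b)$ with $i=j$ or $a=b$. Pad these clauses to the right depth with gates of fan-in one.

An assignment of weight $k$ satisfies the added clauses exactly when its true variables are $X_{1,a_1},\dots,X_{k,a_k}$ for distinct $a_1,\dots,a_k$. Consider such an assignment. The gate $z_{\bar c}$ with $c_i=\operatorname{Nm}(z+a_i)$ for all $i$ has the value that $z$ has under $\{a_1,\dots,a_k\}$. Every other $z_{\bar c}$ involves a true variable. It is therefore a true disjunction below a conjunction, or a false conjunction below a disjunction, and does not affect its parent. So the reduction is correct.

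Suppose that the bottom gates shatter a set $T$ of $s>k$ literals, all with the same index $i$. Since $s\ge3$, the set $T$ lies in some $z_{\bar c}$, so its literals have the sign used in these gates.

Fix $k+1$ literals of $T$. Then $2^{s-k-1}$ traces on $T$ avoid them. The added gates have at most two literals, so they supply at most $(s+1)^2$ traces. A gate $z_{\bar c}$ that avoids the fixed literals satisfies $\operatorname{Nm}(z+a)=c_i$ for $k+1$ distinct $a$. By Theorem 11 there are at most $k!$ such pairs $(z,c_i)$, and the pair determines the trace on $T$.

Thus $2^{s-k-1}\le k!+(s+1)^2$, which gives $s=O(k\log k)$. Summing over the $k$ indices $i$ gives the claimed bound. ∎

For Theorem 2 we write the formulas of Theorem 4(b) in first-order terms. Let $\Phi$ be such a $t$-normalized formula, with $t\ge2$. Let $G_\Phi$ be the graph on its gates and variables in which each gate is joined to its inputs. Color the vertices by depth, giving the variables depth $t$. Edges join only consecutive depths, so $G_\Phi$ is bipartite.

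The formula $\Phi$ has a satisfying assignment of weight $k$ exactly when $G_\Phi$ satisfies
$$\exists x_1\dots\exists x_k\ \forall y_1\,\exists y_2\cdots Qy_{t-1}\ \ \pm\bigvee_{i=1}^kE(y_{t-1},x_i).\tag{4}$$
Here the $x_i$ range over distinct vertices of depth $t$, and $y_j$ ranges over vertices of depth $j$. For $j\ge2$, the quantifier of $y_j$ is guarded by $E(y_{j-1},y_j)$. The symbol $\pm$ is a negation if $t$ is odd and is omitted otherwise. Sentence (4) is in $\Sigma_{t,1}$.

We need two structure theorems.

**Theorem 12** ([BLL+15]). *A hereditary class of unbounded VC-dimension contains all bipartite graphs, all split graphs, or all complements of bipartite graphs.*

An *$r$-crossing of order $N$* has roots $a_1,\dots,a_N$, which form layer $0$, and roots $b_1,\dots,b_N$, which form layer $r+1$. It also has disjoint $r$-vertex paths $P_{ij}$ for $i,j\in[N]$, whose $l$-th vertices form layer $l$. There are three types.

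- In the *star* crossing, $a_s$ is adjacent to the first vertex of $P_{ij}$ if $s=i$, and $b_s$ is adjacent to the last vertex if $s=j$.
- The *clique* crossing arises from the star crossing by making the neighborhood of each root a clique.
- The *half-graph* crossing is defined like the star crossing, with the conditions $s\le i$ and $s\le j$.

A *flipped* crossing arises by complementing the adjacency within some layers and between some pairs of layers. The *comparability grid of order $N$* is the comparability graph of the product order on $[N]^2$.

**Theorem 13** ([DMT24, Theorem 1.6]). *A class is monadically independent if and only if there is an $r\ge1$ with the following property. For every $N$, some member of the class contains, as an induced subgraph, a flipped star, clique or half-graph $r$-crossing of order $N$, or the comparability grid of order $N$.*

These patterns are used in [DMT24] to interpret all graphs. Since we count alternations, we need an interpretation by an existential formula.

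**Lemma 14.** *Let $\mathcal C$ be hereditary and monadically independent. There are a quantifier-free formula $\theta(x,y,\bar w)$ and a polynomial-time algorithm with the following property. Given a graph $H$ on $[n]$, the algorithm outputs a coloring $G$ of a graph in $\mathcal C$ and distinct vertices $p_1,\dots,p_n$ such that*
$$vv'\in E(H)\iff G\models\exists\bar w\,\theta(p_v,p_{v'},\bar w).$$

*Proof.* Take $r$ from Theorem 13. There are finitely many types and flips, and each pattern contains the patterns of the same type and flip of all smaller orders. So $\mathcal C$ contains one fixed kind of pattern in every order. Let $N=3n$.

If the pattern is a flipped crossing, take the one of order $N$ and color its layers. Unflipped adjacency between consecutive layers is then quantifier-free definable. We use no other adjacencies.

If the pattern is the comparability grid, take it on $[0,N]^2\setminus\{(0,0)\}$. Put $a_s=(s,0)$ and $b_s=(0,s)$, let $[N]^2$ be layer 1, and color the layers. Consecutive layers are joined as in a half-graph 1-crossing, so we treat this case as such a crossing.

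Call the first vertex of $P_{ij}$ the *point* $(i,j)$. Say that $a_s$ *sees* this point if it is adjacent to the first vertex of $P_{ij}$, and that $b_s$ sees it if it is adjacent to the last. Both "sees" and "does not see" are existentially definable, because a point has a unique path through the layers $1,\dots,r$.

For $v\in[n]$ put
$$p_v=\big(3v-1,\ 3(n-v)+2\big).$$
We claim that one existential formula expresses, for all $p_v$ and all points $q$, that the two have the same first coordinate. We claim the same for the second coordinate.

In a star or clique crossing, the formula says that some root on the relevant side sees both points.

In a half-graph crossing, one point has a smaller coordinate than another exactly when some root on the relevant side sees the second point but not the first. So strict comparisons are existentially definable. Give the points $p_v\pm(1,1)$, $v\in[n]$, a new color, and call them *markers*. The only marker that is smaller than $p_v$ in both coordinates is $p_v-(1,1)$. The only marker that is larger in both is $p_v+(1,1)$. The formula asks for two such markers and states that the relevant coordinate of $q$ lies strictly between theirs. This proves the claim.

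Finally, for every ordered pair of adjacent vertices $v,v'$ of $H$, color green the point with the first coordinate of $p_v$ and the second coordinate of $p_{v'}$. The formula $\exists\bar w\,\theta$ states that some green point shares its first coordinate with $x$ and its second with $y$. ∎

*Proof of Theorem 2.*

*Case 1.* By [DMT26], first-order model checking is fixed-parameter tractable on every monadically dependent class of graphs. To handle colors, encode the colors of a vertex that occur in the sentence by a number of pendant leaves, at least two. Attaching leaves preserves monadic dependence by Theorem 13, because in its patterns every vertex with no index equal to $1$ or $N$ has degree at least two.

*Case 2.* Containment is Theorem 10. For hardness, take $\theta$ from Lemma 14 and put $u_{\mathcal C}=|\bar w|+1$.

For $t=1$, apply the lemma to an instance of p-Clique and give the vertices $p_v$ a new color. The existence of a $k$-clique becomes an existential sentence, to which we add a dummy universal quantifier.

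For $t\ge2$, apply the lemma to $G_\Phi$ and transfer its colors to the vertices $p_v$. Replace $E$ by $\exists\bar w\,\theta$ throughout (4). The variables $\bar w$ of a guard join the block of the quantifier that it guards, whether that quantifier is existential or universal. The final part of (4) becomes
$$\pm\,\exists\bar w\bigvee_{i=1}^k\theta(y_{t-1},x_i,\bar w),$$
where all $k$ disjuncts share the same variables $\bar w$. This adds one block. The resulting sentence is in $\Sigma_{t+1,u_{\mathcal C}}$, so the problem is W[t]-hard.

*Case 3.* Containment is Theorem 4(a). For hardness, let $\Phi$ be $(t+1)$-normalized as in Theorem 4(b). By Theorem 12, turning none, one or both sides of $G_\Phi$ into cliques gives a graph in $\mathcal C$, and the choice depends only on $\mathcal C$. Sentence (4), now in $\Sigma_{t+1,1}$, tests adjacency only between the two sides. So its truth value is unchanged. ∎

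## 7 p-Subset-Sum$(f,c)$ and p-WCSP$(f,c)$ are in W[1]

In the first quantifier block we may guess $g(k)\log n$ bits. We can therefore apply Lemma 7 with more digits, and apply it again to the squared norm.

**Lemma 15.** *Let $A=[0,2^\ell-1]$, and let $F$ be a table sum over $A$ with $k$ variables, arity $r$ and length $L$. There is a table sum $F'$ over $A$ with $2k+1$ variables, arity $2r$ and length $2L/\ell+O(k+\log\ell)$ such that*
$$F(\bar a)=0\iff\exists\,\bar b\in A^{k+1}\ \ F'(\bar a,\bar b)=0.$$
*For fixed $r$, it is computable in time polynomial in $2^k$, $|A|$ and $L$.*

*Proof.* Use Lemma 7 with $\ell$ digits. For $b\in A$, let $\beta(b)\in\{0,1\}^{\ell-1}$ consist of the lowest $\ell-1$ bits of $b$. As $\bar b=(b_0,\dots,b_k)$ varies, the vector
$$\gamma(\bar b)=-2^k\mathbf 1+\sum_{i=0}^k2^i\beta(b_i)$$
takes every value in $[-2^k,2^k-1]^{\ell-1}$. Let $F'(\bar a,\bar b)$ be the squared norm of the left side of (1), with $\gamma=\gamma(\bar b)$. The equivalence follows from Lemma 7.

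Since $e$ is linear, this left side is a sum of at most $2^k+k+2$ vectors. Each depends on at most $r$ variables and has coordinates of absolute value at most $2^{k+1}B$. So $F'$ is a sum of inner products that depend on at most $2r$ variables each. Their absolute values add up to at most $2^{O(k)}\ell B^2$, which gives the bound on the length. ∎

*Proof of Theorem 3.* We give a program as in Theorem 5. Assume $n\ge2$ and $k\ge1$. Put $\ell=\lceil\log n\rceil$, and index the weights by elements of $A=[0,2^\ell-1]$.

The sum of $k$ weights minus the target is a table sum $F$ of arity 1 and length at most $f(k)\ell^c+1$. In its deterministic part, the program applies Lemma 15 to it $c$ times. By induction, the length after $i\le c$ rounds is at most $g_i(k)(\ell^{c-i}+\log\ell)$ for a computable $g_i$.

The result is a table sum $F^*$ of arity $2^c$ with fewer than $2^c(k+1)$ variables. We have $F(\bar a)=0$ exactly when $F^*(\bar a,\bar b)=0$ for some $\bar b$. The table entries of $F^*$ have absolute value at most
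$$(2\ell)^{g_c(k)}\le h(k)\,n,$$
so each fits into a register. The program stores the tables in tries.

For p-Subset-Sum$(f,c)$, the program now guesses $k$ distinct indices $\bar a$ of weights and a tuple $\bar b$. It looks up the summands of $F^*(\bar a,\bar b)$, and accepts if the positive and negative ones cancel. The number of these steps depends only on $k$.

For p-WCSP$(f,c)$ we also use the program of [Maj18, Section 4]. After deterministic fpt preprocessing, that program guesses an assignment of size $k$ and decides whether it is satisfying, in a number of steps that depends only on $k$. We run both deterministic parts first, and then guess and check an assignment in this way. Finally we take its $k$ true variables as $\bar a$ and test their weights as above. ∎
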